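# Gaussian Mixture Density Estimation from Arbitrary Data in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are usually fitted to data that no Gaussian mixture generated. Li and Barron proved that greedy likelihood maximization still does nearly as well, in Kullback-Leibler risk, as the best mixture, but each greedy step is a global nonconvex search. We show that such a guarantee, with leading constant one and no model for the data, can be reached in quasi-polynomial time. When the components have well-conditioned covariance matrices, our estimate competes with every mixture, finite or continuous. When the covariances may be ill-conditioned, it competes with every mixture whose components each account for a fixed fraction of the data. The estimate is not itself a Gaussian mixture. The proofs rest on one alternative: either a component can be located, or whatever hides it can be used to code the data better than the mixture does.

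## 1 Introduction

Mixtures of Gaussians are used to describe high-dimensional data far more often than they are believed to be true. What one then asks of an estimate is that it predict new data as well as the best mixture would. We show that this can be achieved for every data distribution, without a computation that is exponential in the dimension.

Let $f$ be any distribution on $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$. Let $G$ be the family of Gaussian densities $N(\mu,\Sigma)$ with $\Sigma\succeq I$. Some lower bound on $\Sigma$ is needed to keep the likelihood bounded, and this one fixes the unit of length. Let $G_\kappa$ be the subfamily with $\|\mu\|\le R$ and $\Sigma\preceq\kappa I$. A probability measure $P$ on the family gives the mixture $g_P=\int\phi\,P(d\phi)$. The excess loss of an estimate $\hat f$ over a mixture $g$ is

$$L(\hat f,g)=E\log\frac{g(X)}{\hat f(X)},\qquad X\sim f. \tag{1}$$

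It equals $D(f\|\hat f)-D(f\|g)$ whenever these divergences are finite. We write $\mathbb E$ for expectation over the training sample and the randomness of the algorithm.

Li and Barron [1] introduced the index

$$c_{f,P}^2=E\,\frac{\int\phi^2(X)\,P(d\phi)}{g_P^2(X)}\ \ge 1. \tag{2}$$

They showed that adding $k$ components greedily gives excess loss of order $c_{f,P}^2/k$, plus an estimation term. Their procedure calls for a global maximization over the family at each step. Our first result does without it. Throughout, $d,R,\kappa,k\ge2$, $\epsilon\le1/4$, and $C$ denotes absolute constants.

**THEOREM 1** *There is an algorithm that, for every $f$ on $\mathcal X$, uses $\exp\{(\kappa+\log(dR/\epsilon))^C\}$ samples and operations and returns a density $\hat f$ such that, for every $P$ on $G_\kappa$,*

$$\mathbb E\,L(\hat f,g_P)\le c_{f,P}\,\epsilon. \tag{3}$$

*If $P$ has $k$ atoms, $c_{f,P}$ may be replaced by $\sqrt k$.*

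Thus, for bounded or polylogarithmic $\kappa$, the best $k$-component mixture is matched in time quasi-polynomial in the dimension, the number of components and the accuracy together. The covariance matrices may be dense and unrelated to one another.

The second result removes the bound on the condition number. For $g=\sum_z w_z\phi_z$, the *share* of component $z$ is

$$\pi_z=E\,\frac{w_z\phi_z(X)}{g(X)}. \tag{4}$$

If the weights maximize the expected log-likelihood, or if $g$ is a fixed point of the population EM iteration, then $\pi_z=w_z$.

**THEOREM 2** *There is an algorithm that, for every $f$ on $\mathcal X$, uses $\exp\{(k+\log(dR/\epsilon))^C\}$ samples and operations and returns a density $\hat f$ such that*

$$\mathbb E\,L(\hat f,g)\le\epsilon \tag{5}$$

*for every finite mixture $g$ of members of $G$ whose shares are all at least $1/k$.*

In both theorems one can sample from $\hat f$ within the same time bound. The algorithm also returns a function $h\le\hat f$ that satisfies the same risk bound and can be evaluated on $\mathcal X$, by Monte Carlo, to relative error $\epsilon$. Bounded support can be weakened to a fourth moment bound, as shown in Section 6.

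Earlier work supplies either this kind of guarantee or an algorithm, but not both. Rakhlin, Panchenko and Mukherjee [2] sharpen the risk bound of [1] and keep the global search. Maximum likelihood is NP-hard already for spherical components [3]. The algorithms of [4], [5], [6], [7] assume that $f$ is a mixture. Robust algorithms such as [8] assume that $f$ is close to a mixture in total variation. Here $D(f\|g)$ may be of order $d$ or infinite, and the error is still an additive $\epsilon$. We know of no previous procedure that achieves (5) in time subexponential in $d$, even for two components.

Section 2 gives a greedy procedure whose step is an eigenvector computation. Sections 3 and 4 construct a dictionary for it and prove Theorem 1. The main device there is to probe a trained denoiser with fresh noise around a single observation. If a Gaussian competes with the denoiser at that observation, the probe reveals its whole covariance matrix. Sections 5 and 6 reduce Theorem 2 to this construction.

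We use the following conventions. Put $\ell=\kappa+\log(dR/\epsilon)$ in Sections 3 and 4, and $\ell=k+\log(dR/\epsilon)$ afterwards. We may assume that $\ell$ exceeds a large constant. A quantity is *moderate* if it is at most $\ell^{O(1)}$ and *feasible* if it is at most $\exp(\ell^{O(1)})$. The sign $\lesssim$ hides a moderate factor. For matrices $\|\cdot\|$ is the operator norm, and for random variables $\|\cdot\|_p$ is the $L^p$ norm.

Operations are on real numbers and include elementary functions, eigendecomposition and Gaussian draws. Every expectation that our algorithms need has an integrand with feasible second moment, and it is replaced by an average of fresh draws. By Chebyshev's inequality, feasibly many draws make all these errors, and the total probability of failure, smaller than any prescribed inverse-feasible amount. We call such errors *negligible*. They enter our inequalities with feasible Lipschitz constants, and we do not display them.

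## 2 A greedy procedure with an eigenvector step

A *dictionary* has two parts. The first is a finite list of positive functions, each of integral at most one, that we can evaluate. The second contains, for each Gaussian $q$ in a finite list, all densities $qu^2$ with $u$ a polynomial of degree at most $n$. The *size* $K$ of the dictionary is the length of the first list plus the total dimension of these polynomial spaces.

Chen and Kalavasis [7] fit squared polynomials around a list of Gaussians, with the same regularizer $h_0$ as below, and explain how to sample from such densities. We fit them by the iteration of [1].

**LEMMA 1** *With $\mathrm{poly}(K,1/\epsilon)$ steps one can find a mixture $h$ of dictionary elements such that, for every $\psi$ in the convex hull of the dictionary,*

$$E\,\frac{\psi(X)}{h(X)}\le1+4\epsilon,\qquad\text{and hence}\qquad E\log\frac{\psi(X)}{h(X)}\le4\epsilon. \tag{6}$$

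*Proof.* Let $h_0$ be the uniform mixture of the listed functions and the densities $qu^2$, with $u$ running over an orthonormal basis for each $q$. By Cauchy-Schwarz, every dictionary element is at most $Kh_0$. We maintain $h=\epsilon h_0+(1-\epsilon)h_1$, starting from $h_1=h_0$.

Maximizing $E[qu^2/h]$ subject to $\int qu^2=1$ is an eigenvector problem. So we can either certify (6) or find a dictionary element $\psi$ with $E[\psi/h]\ge1+3\epsilon$. In the second case, replace $h_1$ by $(1-\alpha)h_1+\alpha\psi$. This multiplies $h$ by $1+\alpha y$, where $y=(1-\epsilon)(\psi-h_1)/h$.

We have $-1\le y\le B:=K/\epsilon$ and $Ey\ge(1-\epsilon)(1+3\epsilon)-1\ge\epsilon$. With $\alpha=\epsilon/(2B^2)$, the value $E\log(h/h_0)$ rises by at least $\alpha\epsilon-\alpha^2B^2=\epsilon^2/(4B^2)$. It starts at zero and never exceeds $\log K$. ∎

Let $\gamma$ be the standard Gaussian density. We always put $\gamma$ in the final dictionary. Then $\log(g/h)\le R^2/2+\log(K/\epsilon)$ on $\mathcal X$, so events of negligible probability do not affect the risk.

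## 3 A calibrated denoiser

Fix $q\in G_\kappa$ and change coordinates affinely so that $q=\gamma$. Then $\|X\|\le2R$. Let $G'$ be the family of Gaussians $\phi=N(\mu,\Sigma)$ with $\|\mu\|\le8\kappa^2R$ and spectrum in $[1/(2\kappa),2\kappa]$ in these coordinates. It contains $G_\kappa$. Put

$$r=r(\phi,q)=1+\|\mu\|+\|\Sigma-I\|_F,\qquad b=\Sigma^{-1}\mu,\qquad A=I-\Sigma^{-1}.$$

Note that $\|b\|+\|A\|_F\lesssim r$ and $\|A\|\le2\kappa$. Using $q$ in place of $\phi$ typically costs about $r^2$ in log loss. We construct a density for which the cost is only about $r$.

**The density.** We reveal $X$ gradually through noise, as in stochastic localization [9] and diffusion models [10]. Let $t=\lceil C\ell\rceil$. Let $1/\delta$ be a feasible integer chosen below, put $\tau_j=j\delta$, and choose $N$ so that $\tau_N=\lceil2\kappa d\rceil$. For $0\le j<N$ let

$$\xi_j=\sqrt\delta X+g_j,$$

with $g_j$ independent standard Gaussian vectors. For $j\le N$ put

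$$Y_j=\sqrt\delta\sum_{i<j}\xi_i=\tau_jX+B_j,\qquad B_j\sim N(0,\tau_jI).$$

A *forecast* $\hat m_j$ is a function of $\xi_0,\dots,\xi_{j-1}$ with values in the ball of radius $2R$. Its *residual* is $e_j=\xi_j-\sqrt\delta\,\hat m_j$. We write $E_x$ for expectation over the noise given $X=x$.

The forecasts define a sampler. Draw $\xi_j\sim N(\sqrt\delta\,\hat m_j,I)$ in turn, and output a draw from $N(Y_N/\tau_N,I/\tau_N)$. Let $p_q$ be the density of the output. Jensen's inequality under $E_x$ gives the usual variational bound $p_q\ge\underline p_q$, where

$$\log\underline p_q(x)=\frac d2\log\frac{\tau_N}{2\pi e}-\frac\delta2\sum_{j<N}E_x\|x-\hat m_j\|^2. \tag{7}$$The right side can be evaluated by Monte Carlo.

If $X$ had density $\phi\in G'$, its posterior mean would be

$$m_j=C_j(b+Y_j),\qquad C_j=(\Sigma^{-1}+\tau_jI)^{-1}.$$

For any $x$ we have $E_x\|x-m_j\|^2=\|(I+\tau_j\Sigma)^{-1}(x-\mu)\|^2+\tau_j\operatorname{tr}C_j^2$. For an eigenvalue $\lambda$ of $\Sigma$,

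$$\int_0^{\tau_N}\frac{d\tau}{(1+\tau\lambda)^2}\le\frac1\lambda,\qquad \int_0^{\tau_N}\frac{\tau\lambda^2\,d\tau}{(1+\tau\lambda)^2}\le\log\frac{\tau_N\lambda}{e}+\frac2{\tau_N\lambda}.$$

For $\|x\|\le 2R$, passing from the sum over $j$ to the integral costs at most $\delta e^{O(\ell)}\le1$. Hence $\log\phi(x)$ is at most $2$ plus the right side of (7) with $m_j$ in place of $\hat m_j$. Subtracting (7) and expanding the squares gives

$$\log\frac{\phi(x)}{\underline p_q(x)}\le2+E_xM-\frac12\bar V(x). \tag{8}$$

Here

$$M=\sqrt\delta\sum_{j<N}\langle m_j-\hat m_j,e_j\rangle,\qquad V_j=\delta\sum_{i\le j}\|m_i-\hat m_i\|^2,$$

with $V=V_{N-1}$ and $\bar V(x)=E_xV$. We write $m_j^0$, $V_j^0$ and $V^0$ for the case $\phi=\gamma$. These are known to the algorithm.

**Training.** For $v=1,2,4,\dots,v_*$ define the stopping rule $I_j^v=\mathbf 1\{V_j^0\le v\}$, except that $I_j^{v_*}=1$ always. Here $v_*=e^{O(\ell)}$ is a power of two that exceeds $\|V^0\|_t$ for every choice of forecasts.

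A *test* at step $j$ is a product of one $I_j^v$, one signed coordinate vector, and one monomial of degree at most $4t$ in the coordinates of $\xi_i$ ($i<j$) and $\hat m_i$ ($i\le j$). There are feasibly many tests $T$, and $E\|T\|^2\le B$ for a feasible $B$. For an inverse-feasible tolerance $\theta$, we construct $\hat m_0,\hat m_1,\dots$ in turn so that every test satisfies

$$E\langle T,X-\hat m_j\rangle\le\theta. \tag{9}$$

This is the multicalibration loop of [11]. Start from $\hat m_j=0$. While (9) cannot be certified, we have a test whose expectation is at least $\theta/2$ at the current $\hat m_j$. Add $\theta T/(2B)$ to $\hat m_j$ and project onto the ball. This lowers $E\|X-\hat m_j\|^2$ by at least $\theta^2/(4B)$, so the loop ends after feasibly many rounds. A forecast is evaluated by replaying its updates.

The residuals need not be martingale differences, but (9) gives them a moment inequality of martingale type.

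**LEMMA 2** *Let $a_j$ be an affine function of $\xi_i$ ($i<j$) and $\hat m_i$ ($i\le j$), with nonrandom coefficients. Suppose that these coefficients and the $L^{2t}$ norm of $\|a_j\|$ are at most $e^{O(\ell)}$. Let $I_j$ be one of the stopping rules, and put*

$$S=\sqrt\delta\sum_jI_j\langle a_j,e_j\rangle,\qquad W=\delta\sum_jI_j\|a_j\|^2.$$

*For suitable inverse-feasible $\delta$ and $\theta$, we have $\|S\|_{2t}\le Ct\,(1+\|\sqrt W\|_{2t})$.*

*Proof.* Consider the Hermite polynomial

$$H(y,w)=\sum_{i=0}^t\frac{(-1)^i(2t)!}{2^i\,i!\,(2t-2i)!}\,y^{2t-2i}w^i.$$

For a standard normal $Z$ it satisfies $EH(y+\sqrt sZ,w+s)=H(y,w)$. Its $i$-th coefficient has size at most $(2t^2)^i/i!$. Treating $y^2\ge8t^2w$ and $y^2<8t^2w$ separately gives

$$y^{2t}\le2H(y,w)+4(8t^2w)^t\qquad(w\ge0).$$

It therefore suffices to show that $EH(S,W)\le1$.

Let $S_j$ and $W_j$ be the sums over indices below $j$. Since $e_j=g_j+\sqrt\delta(X-\hat m_j)$, integrating out $g_j$ gives

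$$EH(S_{j+1},W_{j+1})=EH\big(S_j+\delta I_j\langle a_j,X-\hat m_j\rangle,\,W_j\big).$$

Expand the right side about $(S_j,W_j)$. Burkholder's inequality for the $g_i$ terms, and the triangle inequality for the rest, show that $\|S_j\|_{2t}$ and $\|\sqrt{W_j}\|_{2t}$ are at most $e^{O(\ell)}$, uniformly in $\delta$. By Hölder's inequality, the terms of order two and higher contribute at most $\delta^2e^{O(t\ell)}$. Their sum over $j$ is at most $1/2$ for a suitable $\delta=e^{-O(t\ell)}$.

The first-order term is

$$\delta\,E\big[I_j\,\partial_yH(S_j,W_j)\langle a_j,X-\hat m_j\rangle\big].$$

When $I_j=1$ all earlier indicators equal one, so $S_j$ and $W_j$ are quadratic polynomials in the test variables. Thus $I_j\,\partial_yH(S_j,W_j)\,a_j$ is a nonnegative combination of tests with feasible total weight. By (9), these terms sum to at most $1/2$ once $\theta$ is small enough. ∎

We record a consequence. The definition of $m_j$ gives the filter recursion

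$$m_j-\mu=\sum_{i<j}C_{i+1}\big\{\sqrt\delta\,e_i+\delta(\hat m_i-m_i)\big\},$$

and $\delta\sum_{i\ge1}\|C_i\|^2\le2\kappa$. For a nonrandom matrix $F$ let $Z_j^F=\|F\sum_{i<j}C_{i+1}\sqrt\delta\,e_i\|$. Apply Lemma 2 to each normalized row of $F$, and then apply Minkowski's inequality. Together with Cauchy-Schwarz for the second part of the recursion, this gives

$$\|F(m_j-\mu)\|\le Z_j^F+\|F\|\sqrt{2\kappa V_j},\qquad\|Z_j^F\|_{2t}\lesssim\|F\|_F. \tag{10}$$

**LEMMA 3** *There is a moderate $\Theta$ such that for each $\phi\in G'$, outside a set of $f$-probability at most $2^{-t}$,*

$$\log\frac{\phi(x)}{\underline p_q(x)}\le\Theta\,r(\phi,q)-\frac14\bar V(x). \tag{11}$$

*Proof.* Comparing the formulas for $m_j$ and $m_j^0=Y_j/(1+\tau_j)$ gives two identities,

$$m_j-m_j^0=C_j(b+Am_j^0)=\frac{\mu+A(m_j-\mu)}{1+\tau_j}. \tag{12}$$

Let $M^v$ and $W^v$ be the sums of Lemma 2 for $a_j=m_j-\hat m_j$ and the rule $I^v$. Write $a_j=(m_j-m_j^0)+(m_j^0-\hat m_j)$. The stopped sum $\delta\sum_jI_j^v\|m_j^0-\hat m_j\|^2$ has $L^t$ norm at most $v$, and it dominates every $I_j^vV_j^0$. The first identity in (12), with (10) applied to $\gamma$ and $F=A$, now gives $\|\sqrt{W^v}\|_{2t}\lesssim r+\sqrt v$. By Lemma 2,

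$$\zeta_1=\sum_v\frac{|M^v|}{r+\sqrt v}\qquad\text{satisfies}\qquad\|\zeta_1\|_{2t}\lesssim1.$$

On a given path take the least $v\ge V^0$, or $v_*$ if there is none. Then $M=M^v$ and $v\le2V^0+1$, so $|M|\le2\zeta_1(r+\sqrt{V^0})$.

The second identity in (12), with (10) applied to $\phi$ and $F=A$, gives

$$\sqrt{V^0}\le\sqrt V+\Big(\delta\sum_j\|m_j-m_j^0\|^2\Big)^{1/2}\lesssim\sqrt V+\zeta_2r$$

for a variable $\zeta_2$ with $\|\zeta_2\|_{2t}\lesssim1$. Hence $|M|\le\zeta(r+\sqrt V)$ with $\|\zeta\|_t\lesssim1$.

By Jensen's and Markov's inequalities, $(E_x\zeta^2)^{1/2}\le2\|\zeta\|_t$ outside a set of probability at most $2^{-t}$. Off that set, $E_xM\lesssim r+\sqrt{\bar V(x)}$. Substitute in (8), and use $a\sqrt{\bar V}\le a^2+\bar V/4$ and $r\ge1$. ∎

## 4 An iterative construction of the dictionary

By (11), $\phi$ can beat $\underline p_q$ essentially only where $\bar V(x)\le4\Theta r$. At such points the forecasts are close to the affine maps $m_j$, on average over the noise. We can therefore estimate $\phi$ by resampling the noise.

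**LEMMA 4** *From the forecasts for $q$ one can compute a feasible list of members of $G_\kappa$, called the children of $q$, with the following property. Let $\phi\in G_\kappa$ and $v\ge1$ satisfy $f(\bar V\le v)\ge2^{1-t}$. Then, with probability at least $1-\exp(-2^t)$, some child $q'$ has $r(\phi,q')\lesssim\sqrt v$.*

*Proof.* Draw $8^t$ independent pairs $(x',x'')$ from $f$. For each pair, carry out the two steps below with every choice of indices in $\mathcal J=\{j:1\le\tau_j<2\}$.

The first step estimates the covariance. Suppose that $\bar V(x')\le v$. Then some $j\in\mathcal J$ has $E_{x'}\|\hat m_j-m_j\|^2\le v$. Put

$$\hat C=E_{x'}[\hat m_jB_j^T]/\tau_j.$$

The same formula with $m_j$ gives $C_j$. So Bessel's inequality yields $\|\hat C-C_j\|_F^2\le v$. Project $\hat C$ onto the symmetric matrices with spectrum in $[(\kappa+\tau_j)^{-1},(\kappa^{-1}+\tau_j)^{-1}]$, a convex set that contains $C_j$. Then $\hat\Sigma=(\hat C^{-1}-\tau_jI)^{-1}$ has spectrum in $[1/\kappa,\kappa]$, and $\|\hat\Sigma-\Sigma\|_F\lesssim\sqrt v$.

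The second step estimates the mean. Given $x'$, the matrix $F=(\hat\Sigma-\Sigma)\Sigma^{-1}$ is fixed, with $\|F\|\lesssim1$ and $\|F\|_F\lesssim\sqrt v$. By (10) and Markov's inequality, the average over $\mathcal J$ of $E_{x''}Z_j^F$ is $\lesssim\sqrt v$, except with probability $2^{-t}$. With probability at least $2^{-t}$, this bound holds together with $\bar V(x'')\le v$. Then, by (10) again, some $j\in\mathcal J$ has

$$\|\tilde m-\bar m\|+\|F(\bar m-\mu)\|\lesssim\sqrt v,\qquad\text{where }\tilde m=E_{x''}\hat m_j,\quad\bar m=E_{x''}m_j.$$

The definition of $m_j$ gives $\mu=\bar m-\tau_j\Sigma(x''-\bar m)$. Put $\hat\mu=\tilde m-\tau_j\hat\Sigma(x''-\tilde m)$. Then

$$\hat\mu-\mu=(I+\tau_j\hat\Sigma)(\tilde m-\bar m)-F(\bar m-\mu),$$

which has norm $\lesssim\sqrt v$.

Finally, return to the original coordinates and project $(\hat\mu,\hat\Sigma)$ onto the convex parameter set of $G_\kappa$. The changes of coordinates cost only powers of $\kappa$. Each pair succeeds with probability at least $4^{-t}$. ∎

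Enlarge $\Theta$ so that the conclusion of Lemma 4 reads $r(\phi,q')\le\Theta\sqrt v$. Start from $q=\gamma$ and take $O(\ell)$ generations of children, training forecasts for each one. The dictionary consists of all the functions $\underline p_q$ and all the densities $qu^2$, with a moderate degree $n$ chosen below. Its size is feasible.

**PROPOSITION 1** *For each $\phi\in G_\kappa$ there is a $\tilde\phi$ in the convex hull of this dictionary such that*

$$\mathbb E\,E\Big[\log^+\frac{\phi(X)}{\tilde\phi(X)}\Big]^2\le25\epsilon^2. \tag{13}$$

*Proof.* We follow one line of descent from $\gamma$, where $r\le e^{O(\ell)}$. Suppose that the current $q$ has $r\ge16\Theta^3$.

- If $f(\bar V\le4\Theta r)<2^{1-t}$, then (11) gives $\phi\le\underline p_q$ outside probability $3\cdot2^{-t}$. We stop and take $\tilde\phi=\underline p_q$.
- Otherwise Lemma 4 supplies a child at distance at most $\Theta\sqrt{4\Theta r}\le r/2$, and we move to it.

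So it remains to treat a $q$ for which $r$ is moderate. Work in coordinates where $q=\gamma$, and let $Q=\log(\phi/\gamma)$, a quadratic polynomial. We approximate $e^{Q/2}$ by conformal summation, a device that [5] uses for Hermite series. Put $\eta=1/(4\kappa)$, $a=1/(1+4\eta)$ and

$$w(z)=\frac14+\Big(\frac14+\eta\Big)\frac{z-a}{1-az}.$$

This maps the unit disc onto the disc with diameter $[-\eta,\frac12+\eta]$. Also $w(0)=0$, and $w(z_0)=\frac12$ at $z_0=2a/(1+a^2)\le1-2\eta^2$. The coefficient of $z^i$ in $e^{w(z)Q}$ is a polynomial of degree at most $i$ in $Q$. Let $u$ be this series at $z_0$, truncated to $i\le n/2$, and let $\Psi=\sqrt\gamma\,u$. Cauchy's estimate gives, at every point,

$$|\sqrt\phi-\Psi|\le\frac{e^{-\eta^2n}}{2\eta^2}\Big(\sqrt{\gamma e^{-2\eta Q}}+\sqrt{\gamma e^{(1+2\eta)Q}}\Big). \tag{14}$$

For $s=-2\eta$ and $s=1+2\eta$, the function $\gamma e^{sQ}$ is a multiple of the Gaussian with precision $I-sA$ and mean $(I-sA)^{-1}sb$. That Gaussian lies in $G'$ and is at moderate distance from $q$. The logarithm of the multiple is $\Lambda(s)-s\Lambda(1)$, where

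$$\Lambda(s)=\tfrac{s^2}2\,b^T(I-sA)^{-1}b-\tfrac12\{\log\det(I-sA)+s\operatorname{tr}A\}.$$

This is also moderate, because $\|b\|$ and $\|A\|_F$ are.

Apply Lemma 3 to these two Gaussians. For a large enough moderate $n$, (14) gives $\int\Psi^2\le(1+\epsilon)^2$. It also gives $|\sqrt\phi-\Psi|^2\le\epsilon^2\underline p_q$ outside probability $2\cdot2^{-t}$. Where the latter holds,

$$\phi\le(1+\epsilon)(\Psi^2+\epsilon\underline p_q)\le(1+\epsilon)^4\tilde\phi,\qquad\tilde\phi=\frac{\Psi^2/\!\int\!\Psi^2+\epsilon\underline p_q}{1+\epsilon}.$$

If an application of Lemma 4 fails, take $\tilde\phi=\underline p_\gamma$. In all, $\log(\phi/\tilde\phi)\le4\epsilon$ outside probability $O(2^{-t})$. By (7), $\log(\phi/\tilde\phi)\le e^{O(\ell)}$ throughout $\mathcal X$, with a constant that does not depend on $t$. Taking $t=\lceil C\ell\rceil$ with $C$ large proves (13). ∎

*Proof of Theorem 1.* Run Lemma 1 on this dictionary to get $h$. Let $\hat f\ge h$ be the density obtained by replacing each $\underline p_q$ by $p_q$. Each $\tilde\phi$ is one of finitely many explicit candidates, so it can be chosen measurably in $\phi$. Put $\tilde g=\int\tilde\phi\,P(d\phi)$. The log-sum inequality, Cauchy-Schwarz and (13) give

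$$\mathbb E\,E\log\frac{g_P}{\tilde g}\le\mathbb E\,E\int\frac{\phi}{g_P}\log^+\frac\phi{\tilde\phi}\,P(d\phi)\le5\epsilon\,c_{f,P}.$$

If $P$ has $k$ atoms, we also have

$$\mathbb E\,E\log\frac{g_P}{\tilde g}\le\mathbb E\,E\max_z\log^+\frac{\phi_z}{\tilde\phi_z}\le5\epsilon\sqrt k. \tag{15}$$

By (6), $E\log(\tilde g/h)\le4\epsilon$. Adding the bounds and rescaling $\epsilon$ finishes the proof. ∎

## 5 Splitting the data and finding thin directions

For ill-conditioned components we look for coordinates in which Proposition 1 applies. We use two standard facts.

- (F1) A polynomial of degree at most $n$ in Gaussian variables is at least its mean with probability at least $9^{-n}/4$. This follows from hypercontractivity [12].
- (F2) A centered Gaussian symmetric $d\times d$ matrix with $EA^2\preceq I$ satisfies $\Pr(\|A\|>s)\le2de^{-s^2/2}$ [13].

Let $X$ have a law $\nu$ on $\mathcal X$, and let $\tilde X$ be $X$ plus independent $N(0,I/d)$ noise. An *event* $S$ may depend on $X$ and on further randomness, but not on this noise. Let $N_S$ be the Gaussian with the mean and covariance $\Sigma_S$ of $\tilde X$ given $S$. Write $N_\nu$ when $S$ is certain. Always $I/d\preceq\Sigma_S\preceq(R^2+1)I$. With $H$ now denoting entropy, every Gaussian $\phi$ satisfies

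$$-E[\log\phi(\tilde X)\mid S]=H(N_S)+D(N_S\|\phi). \tag{16}$$

The *gain* of a partition $\{S_i\}$ is $H(N_\nu)-\sum_i\nu(S_i)H(N_{S_i})$. By (16) it equals $\sum_i\nu(S_i)D(N_{S_i}\|N_\nu)$.

**LEMMA 5** *In feasible time one can find a partition of $\mathcal X$ into two parts by a quadric such that, for a moderate $\rho\ge1$ and every event $S$,*

$$\nu(S)D(N_S\|N_\nu)\le\rho\,(\text{gain}+1). \tag{17}$$

*Proof.* Take coordinates in which $N_\nu=\gamma$. For $Q(x)=b^Tx+x^TAx-\operatorname{tr}A$ with $A$ symmetric, put $|Q|^2=\|b\|^2+\|A\|_F^2$ and $\bar Q=E[Q(\tilde X)\mid X]$. Define

$$U=\max_{\|A\|\le1}E(2\bar Q-|Q|^2)_+,\qquad\Phi(Q)=E(\bar Q-2|Q|^2)_+.$$

First, $U$ controls the left side of (17). Let $N_S$ have mean $m$ and covariance eigenvalues $\lambda_i$. Take $b=m$, and let $A$ have the same eigenvectors as $\Sigma_S$, with eigenvalues $\frac14\min(\lambda_i-1,1)$. Then

$$E[2\bar Q-|Q|^2\mid S]\ge\tfrac12\|m\|^2+\tfrac14\sum_i\min\{|\lambda_i-1|,(\lambda_i-1)^2\}\ge\frac{D(N_S\|\gamma)}{C\ell},$$

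because $\lambda_i\ge1/(d(R^2+1))$. Hence $\nu(S)D(N_S\|\gamma)\le C\ell U$.

Second, $\Phi$ is a lower bound on a gain. If $\|A\|\le1/4$, then $\log\int e^Q\gamma\le2|Q|^2$. The variational formula for divergence gives $D(N_S\|\gamma)\ge E[\bar Q\mid S]-2|Q|^2$. So splitting off $\{\bar Q>2|Q|^2\}$ gains at least $\Phi(Q)$.

It remains to find such a $Q$ with $U\lesssim\Phi(Q)+1$. Both integrands vanish unless $|Q|\le e^{O(\ell)}$, and they are bounded and Lipschitz in $(b,A)$ with constants $e^{O(\ell)}$. By Hoeffding's inequality on a net, a sample of size $e^{O(\ell)}$ approximates both expectations uniformly to within one, except with probability $\exp(-e^\ell)$. We may therefore work with the sample average $\hat E$.

Let $Q^*$ attain $U$, and let $s^*$ be the indicator of $2\bar Q^*>|Q^*|^2$ on the sample. By trying all values, we may assume that $w=\hat Es^*$ and $y=\lceil|Q^*|^2\rceil$ are known. We have

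$$\hat E[s^*\bar Q^*]\ge(U+wy-1)/2.$$

We use a semidefinite relaxation with Gaussian rounding, in the manner of [14]. Over centered jointly Gaussian $(s,b,A)$, with one coordinate of $s$ for each sample point, maximize the mean of $\hat E[s\bar Q]$. The constraints are that the means of each $s_i^2$, of $\hat Es^2$, of $A^2$ and of $|Q|^2$ be at most $1$, $w$, $I$ and $y$. This is a semidefinite program in the covariance. A standard normal multiple of $(s^*,Q^*)$ satisfies the constraints.

Draw from the solution and put $\Lambda=C\sqrt\ell$. By (F1), (F2) and Markov's inequality, with probability bounded below by a constant,

$$\hat E[s\bar Q]\ge\frac{U+wy-1}2,\quad\max_i|s_i|\le\Lambda,\quad\|A\|\le\Lambda,\quad\hat Es^2\le\Lambda^2w,\quad|Q|^2\le\Lambda^2y.$$

Let $\chi(\beta)=\beta\bar Q-2\beta^2|Q|^2$ and $\alpha=1/(4\Lambda^4)$. These bounds give $\hat E\chi(\alpha s)\ge\alpha(U-1)/2$.

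Consider the grid $\beta=\pm2^{-i}/(4\Lambda)$ for $0\le i\le C\ell$. The function $\chi$ is concave and vanishes at zero. So at each sample point some grid value has $\chi(\beta)_+\ge\frac12\chi(\alpha s)-\alpha$, where the last term covers values of $|\alpha s|$ below the grid. Summing over the grid gives

$$\sum_\beta\Phi(\beta Q)\ge\alpha(U-5)/4.$$

Thus one of the polynomials $\beta Q$ serves. Repeating the draw and keeping the best result makes the probability of failure negligible. ∎

Splitting leaves a few directions unresolved, and a component may be extremely thin in them. The next lemma finds these directions, unless the data are so far from Gaussian that a squared polynomial gains a great deal.

**LEMMA 6** *Let $\Delta$ be a moderate integer exceeding a large constant. In feasible time one can list Gaussians $q$, each with a density $h_q$, with the following property. Let $S$ be an event with $\nu(S)\ge1/\Delta$ and $D(N_S\|N_\nu)\le\Delta$. Except with negligible probability, some listed $q$ satisfies either*

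$$E_\nu\log^+(h_q/N_\nu)>\Delta \tag{18}$$

*or*

$$\Delta^{-7}\Sigma_q\preceq\Sigma_S\preceq5\Delta\,\Sigma_q. \tag{19}$$

*Proof.* Put $B=e^{8\Delta^2}$, $\Omega=10\Delta^3$ and $n=36\Omega^2$. Start from $q=N_\nu$ and generate $4\Delta+1$ generations of descendants, working at each $q$ in coordinates where $q=\gamma$.

Let $h_q$ be the output of Lemma 1 for the law $\nu$, the densities $qu^2$ of degree at most $n$, and $\epsilon=1/4$. Let $\nu'$ be the restriction of $\nu$ to $\{h_q\le Bq\}$. By (6),

$$\Big(\int u\,d\nu'\Big)^2\le\int u^2d\nu'\le2B\int u^2\gamma\qquad(\deg u\le n). \tag{20}$$

Let $u_j$ be the orthonormal Hermite polynomials. Define symmetric tensors $K_j$ by $\langle K_j,v^{\otimes j}\rangle=\int u_j(v^Tx)\,d\nu'$ for unit vectors $v$. Then (20) says that $\sum_{j\le n}\|K_j\|_F^2\le2B$.

For each $1\le j\le n$, form $e^{Cn}$ random contractions $Y=K_j(g_1,\dots,g_{j-1},\cdot)$ with independent standard Gaussian vectors $g_i$. This rounding device comes from tensor decomposition [15]. For each nonzero $Y$ put $v'=Y/\|Y\|$. For each $\beta\in\frac15\mathbb Z$ with $|\beta|\le\Delta$, create the Gaussian child

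$$q'(x)=q(x)\,\sqrt2\,e^{\beta^2/4}\exp\{-(v'^Tx-\beta)^2/2\}. \tag{21}$$

Suppose that no listed $q$ satisfies (18) or (19). We show by induction that generation $i$ contains a $q$ with

$$D(N_S\|q)\le\Delta-i/4,\qquad E[\log^+(N_\nu/q)\mid S]\le i/20. \tag{22}$$

For $i=4\Delta+1$ this is a contradiction. Assume (22) for some $i\le4\Delta$. In the coordinates of $q$, the divergence bound gives $\|\Sigma_S\|\le5\Delta$, and the mean of $N_S$ has norm at most $\sqrt{2\Delta}$. Since (19) fails, some unit vector $v$ has $v^T\Sigma_Sv<\Delta^{-7}\le1/(4\Omega^2)$.

*A large Fourier coefficient.* The failure of (18), with (22), gives $E[\log^+(h_q/q)\mid S]\le2\Delta^2$. So $h_q\le Bq$ on three quarters of $S$. By Chebyshev's inequality, $y=v^Tx$ is within $1/\Omega$ of its conditional mean $y_0$ on three quarters of $S$. Hence $\nu'\{|y-y_0|\le1/\Omega\}\ge1/(2\Delta)$. With $F(\omega)=\int e^{\mathrm i\omega y}d\nu'$, Fejér's identity gives

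$$\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)e^{-\mathrm i\omega y_0}F(\omega)\frac{d\omega}\Omega=\int\Big(\frac{\sin(\Omega(y-y_0)/2)}{\Omega(y-y_0)/2}\Big)^2d\nu'\ge\frac{0.45}\Delta.$$

The range $|\omega|<\Delta^2$ contributes at most $0.2/\Delta$. So $|F(\omega)|\ge1/(4\Delta)$ for some $\omega\in[\Delta^2,\Omega]$.

*A large Hermite coefficient of high order.* Put $a_j=\langle K_j,v^{\otimes j}\rangle$. The law of $y$ under $\nu'$ has the same moments, up to order $n$, as the signed density $\gamma(y)\sum_{j\le n}a_ju_j(y)$. By Cauchy-Schwarz, the absolute $n$-th moment of each is at most $\sqrt{2B}\,n^{n/2}$. Taylor's theorem therefore gives

$$\Big|F(\omega)-\sum_{j\le n}a_je^{-\omega^2/2}\frac{(\mathrm i\omega)^j}{\sqrt{j!}}\Big|\le2\sqrt{2B}\Big(\frac{e\Omega}{\sqrt n}\Big)^n\le2\sqrt{2B}\,2^{-n}.$$

The squared moduli of the multipliers of $a_j$ are Poisson probabilities with mean $\omega^2$. So the terms with $j<\Delta^4/2$ total at most $\sqrt{2B}\,e^{-\Delta^4/16}$. Both errors are below $1/(16\Delta)$. It follows that $a_j^2\ge1/(64\Delta^2n)$ for some $j\ge\Delta^4/2$.

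*Recovering the direction.* Split each slot of $K_j$ into the span of $v$ and its orthogonal complement. Let $K^{(m)}$ be the part with exactly $m$ slots in the complement, so that $\|K^{(0)}\|_F=|a_j|$. Let $\bar m$ be the mean of $m$ under weights proportional to $(2/3)^m\|K^{(m)}\|_F^2$. Jensen's inequality gives $(3/2)^{\bar m}\le2B/a_j^2$, so $\bar m=O(\Delta^2)$.

Suppose for a moment that the $g_i$ are drawn from $N(0,I+\frac12vv^T)$. Write $Y_\perp$ for the part of $Y$ orthogonal to $v$. By symmetry of the tensor,

$$E\|Y_\perp\|^2=\sum_m\frac mj\Big(\frac32\Big)^{j-m}\|K^{(m)}\|_F^2,\qquad E(v^TY)^2=\sum_m\frac{j-m}j\Big(\frac32\Big)^{j-m-1}\|K^{(m)}\|_F^2.$$

Their ratio is $3\bar m/(2(j-\bar m))=O(\Delta^{-2})$. So the polynomial $C\Delta^{-2}(v^TY)^2-\|Y_\perp\|^2$ has positive mean. By (F1) it is positive with probability $e^{-O(n)}$. The likelihood ratio of the altered law to the standard one has second moment $(4/3)^{(j-1)/2}$. By Cauchy-Schwarz, the same event has probability $e^{-O(n)}$ under the standard law. Thus, except with negligible probability, some $v'$ is within $O(1/\Delta)$ of $\pm v$.

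For this $v'$ we have $v'^T\Sigma_Sv'=O(1/\Delta)$. So some $\beta$ gives $\int(v'^Tx-\beta)^2N_S\le1/10$, and the same bound holds for $X$ given $S$. By (21), the divergence in (22) falls by at least $\frac12\log2-\frac1{20}>\frac14$, and the second quantity rises by at most $1/20$. This completes the induction. ∎

## 6 Risk bounds for unrestricted covariances

*Proof of Theorem 2.* Grow a binary tree of cells to depth $J+1$, where $J=\lceil Ck\rho\ell\rceil$. Split each cell by Lemma 5, applied to $f$ conditioned on that cell. The analysis begins like that of top-down tree growing in [16].

Cells of probability at least $4^{-J}$ can be sampled in feasible time. Call the other cells *light*. If a cell yields too few samples, split it arbitrarily and use $\gamma$ for its fitted densities. The light cells at any level have total probability at most $2^{1-J}$. Since the entropies and Gaussian log losses of cells are at most $e^{O(\ell)}$ in size, light cells alter the averages below by at most one.

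Fix a moderate integer $\Delta\ge Ck^2\rho J$. In each cell $U$ at depth $J$, run Lemma 6. Let $h_U$ be the listed density that maximizes $E[\log^+(h_q/N_U)\mid U]$, and let $\Gamma_U$ be the maximum. Put $\Gamma_U=0$ for light cells. Form the two densities

$$p'=2^{-J-1}\sum_{\text{depth }J+1}N_U,\qquad p''=2^{-J-1}\sum_{\text{depth }J}(N_U+h_U).$$

Now fix a mixture $g$ as in the theorem. It has at most $k$ components. Give $X$ a label $Z$, equal to $z$ with probability $w_z\phi_z(X)/g(X)$. Put $\mathcal L=-E\log\phi_Z(\tilde X)$. The difference $E\log\phi_Z(X)-E\log g(X)$ is an average divergence of posterior from prior weights, so it is nonnegative. The added noise costs at most $1/2$, since $\Sigma_z\succeq I$. Hence

$$-E\log g(X)\ge\mathcal L-1/2. \tag{23}$$

Let $T_j$ be the cell at depth $j$ that contains $X$, and define

$$a_j=EH(N_{T_j})-\mathcal L,\qquad b_j=ED(N_{T_j,Z}\|N_{T_j}),\qquad b_j'=ED(N_{T_j,Z}\|\phi_Z).$$

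By (16), $a_j=b_j-b_j'$. Also $a_j-a_{j+1}\ge0$ is the average gain at depth $j$. Summing (17) over the labels gives

$$a_j\le b_j\le k\rho\,(a_j-a_{j+1}+2). \tag{24}$$

It follows that

$$a_{j+1}-2k\rho\le\Big(1-\frac1{k\rho}\Big)(a_j-2k\rho).$$

Since $a_0\le b_0\le e^{O(\ell)}$, we get $a_J\le J$. By (23),

$$L(p',g)\le a_{J+1}+2J,\qquad L(p'',g)\le a_J-E\Gamma_{T_J}+2J. \tag{25}$$

If either left side is at most zero, then $p'$ or $p''$ already does as well as $g$. Suppose not. Then $a_{J+1}\ge-2J$ and $E\Gamma_{T_J}\le3J$. By (24), $b_J\le k\rho(3J+2)$, and $b_J'=b_J-a_J\le b_J+2J$. Thus $b_J$, $b_J'$ and $E\Gamma_{T_J}$ are all at most $\Delta/(8k)$.

Fix a label $z$. Since $\pi_z\ge1/k$, each of the following events has conditional probability at most $1/8$ given $Z=z$:

- one of $D(N_{T_J,z}\|N_{T_J})$, $D(N_{T_J,z}\|\phi_z)$ and $\Gamma_{T_J}$ exceeds $\Delta$ (three events);
- $\Pr(Z=z\mid T_J)<1/(8k)$;
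- the cell $T_J$ is light.

So some cell $U$ avoids all five. Apply Lemma 6 in $U$ to the event $S=\{Z=z\}$. Alternative (18) is excluded, so a listed $q$ satisfies (19). Moreover $D(N_S\|\phi_z)\le\Delta$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_z$ relative to $\Sigma_S$. The last bound gives

$$\sum_i\Big(\frac1{\lambda_i}-1+\log\lambda_i\Big)\le2\Delta.$$

So every $\lambda_i$ lies in $[1/(5\Delta),e^{2\Delta+1}]$, and at most $11\Delta$ of them exceed $2$. The divergence bound then also makes $\|\mu_z\|$ feasible. Cap the $\lambda_i$ at $2$ to write $\Sigma_z=\Sigma^0+\Sigma^1$, with $\Sigma^1\succeq0$ of rank at most $11\Delta$. Then $\phi_z$ is a mixture of the Gaussians $N(\mu,\Sigma^0)$, with $\mu\sim N(\mu_z,\Sigma^1)$.

Change coordinates by a moderate multiple of $\Sigma_q^{-1/2}$. By (19), we obtain $I\preceq\Sigma^0\preceq\kappa'I$ for a moderate $\kappa'$. The data and $\mu_z$ now lie in a ball of feasible radius $R_1$. Put $R_2=(1+2\sqrt{\kappa'})R_1$. Moving all mixing mass with $\|\mu\|>R_2$ to $\mu_z$ can only raise the density on $\mathcal X$. Round the remaining means to a net of mesh $\epsilon/(2R_2)$ in their affine subspace. This changes the log density on $\mathcal X$ by at most $\epsilon$, and the net has feasible size because its dimension is moderate.

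Doing this for each $z$ gives $g\le e^\epsilon g'$ on $\mathcal X$, where $g'$ has a feasible number $k'$ of components. Each of them lies in $G_{\kappa'}$, with radius $R_2$, in the coordinates attached to some listed $q$. The bounds $\kappa'$, $R_2$ and $k'$ can be fixed in advance, independently of $g$.

For every listed $q$, the algorithm builds the dictionary of Proposition 1 for the whole distribution $f$, in the coordinates attached to $q$. It uses the parameters $\kappa'$, $R_2$ and $\epsilon/\sqrt{k'}$, so the cost is feasible. It then runs Lemma 1 on the union of these dictionaries together with $p'$ and $p''$.

In the first case the convex hull contains $p'$ or $p''$ with no excess loss over $g$. In the second, by (15), it contains a function with expected excess loss at most $6\epsilon$. By (6), $\mathbb E\,L(\hat f,g)=O(\epsilon)$, and rescaling $\epsilon$ finishes the proof. ∎

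Bounded support can be replaced by $E\|X\|^4\le R^4$. Apply either theorem to $f$ conditioned on $\|X\|\le kR^2/\epsilon$, taking $k=2$ in this radius for Theorem 1. The conditioning at most doubles $c_{f,P}^2$ and leaves each share in Theorem 2 at least $1/(2k)$. Output $(1-\epsilon)\hat f+\epsilon\gamma$. Outside the ball the excess loss is at most $\|x\|^2/2+\log(1/\epsilon)$, which contributes $O(\epsilon)$.

The closest earlier work is that of Chen and Kalavasis [7]. When $f$ is exactly a Gaussian mixture with weights at least $1/k$, they estimate it in total variation in time $d^{\mathrm{poly}(k)\log(1/\epsilon)}$. For a bounded condition number they need time $d^{O(\log^2k+\log(1/\epsilon))}$. Their exponents are better than ours, which we have not optimized. Their method starts from a list that approximates every component, and it uses the mixture assumption to obtain that list. We show that for arbitrary data, each obstacle to building such a list yields a compensating gain in likelihood. They also observe that the construction of [17] gives a statistical query lower bound of $d^{\Omega(\log k/\log\log k)}$ for well-conditioned, correctly specified mixtures. Polynomial time should therefore not be expected in Theorem 1.

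One case remains open: components that are both ill-conditioned and of very small share. The first inequality in (25) does not use the shares. It shows that the ordinary Gaussian mixture $p'$ is within $(k+\log dR)^{O(1)}$ of every $k$-component mixture from $G$. We do not know whether, for all such mixtures, this can be reduced to $\epsilon$ in quasi-polynomial time.
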